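# An Elementary Analysis of Random Toeplitz-Block Sensing Matrices: Geometry, Sparse Recovery and Model Selection

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An $n\times N$ sensing matrix made of $m$ Toeplitz blocks with independent random binary seeds is known to handle most $k$-sparse signals when $\min\{m,n\}=\Omega(k\log N)$ and $n=\Omega(\log^3N)$. For signals with uniformly random support and signs, basis pursuit recovers the signal from noiseless data. The lasso finds the support in Gaussian noise, provided the nonzero entries exceed a constant times $\sigma\sqrt{\log N}$. The existing proof, due to Bajwa, bounds the coherence and the spectral norm and then invokes the theory of random subdictionaries. This paper gives a short proof of both bounds and both guarantees that needs no such theory. By Hölder's inequality, using each random sign in at most $L$ rows costs at most a factor $L$ in a Chernoff exponent. This one fact controls the coherence, the spectral norm, and the conditioning of the columns on the support.

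**Keywords:** Coherence, compressed sensing, Hölder's inequality, model selection, spectral norm, Toeplitz blocks

## 1. INTRODUCTION

Suppose that a vector $x\in\mathbb R^N$ with $k$ nonzero entries is observed through $y=Ax+w$, where $A$ is an $n\times N$ sensing matrix and $w$ is noise. Two basic tasks are to recover $x$ when $w=0$ and to identify its support when $w\neq0$. For matrices with independent random entries, convex programs accomplish both with about $k\log N$ measurements.

Independent entries are not available when $y$ is the output of a linear time-invariant system with $m$ inputs. In that case $A=[T^1\ \cdots\ T^m]$, where each $T^i$ is an $n\times p$ Toeplitz matrix and $N=mp$. Throughout this paper,

$$
T^i_{q,\ell}=\frac{\varepsilon^i_{p+q-\ell}}{\sqrt n},\qquad 1\le q\le n,\quad 1\le\ell\le p, \tag{1}
$$

where the $\varepsilon^i_j$ are independent and uniform on $\{-1,+1\}$. We call them the *seed signs*. The columns $a_1,\dots,a_N$ of $A$ have unit norm. Bajwa [1] bounded the worst-case coherence $\mu_A=\max_{i\ne j}|\langle a_i,a_j\rangle|$ and the spectral norm $\|A\|_2$. He deduced average-case guarantees for both tasks when $n\le C_1^2m$ for a constant $C_1$.

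### 1.1 Our Contribution

We reprove all four theorems of [1], keeping their numbering. The only structural fact we use is immediate from (1):

> **(S)** Each seed sign belongs to one block, and it appears at most once in any row and at most once in any column.

The hard step in the recovery guarantees is to show that the submatrix $A_{\mathcal S}$ of columns on the support $\mathcal S$ is well conditioned. Existing arguments freeze $A$ and treat $A_{\mathcal S}$ as a random subdictionary of a general matrix. We freeze $\mathcal S$ instead. In the regime of [1] there are more blocks than nonzero entries, so a random support typically has at most $4\log N$ elements in each block. By (S), each seed sign then appears in at most $4\log N$ rows of $A_{\mathcal S}$. The textbook argument for independent rows now applies with one extra use of Hölder's inequality. It loses a factor of order $\log N$, which the condition $n=\Omega(k\log N)$ allows.

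Logarithms are natural. Beyond the inequalities of Hölder and Markov, we quote only two standard facts.

* **Tail bound** [2]. If $\xi$ has independent uniform $\pm1$ entries, or is a standard Gaussian vector, then $\Pr(|\langle u,\xi\rangle|\ge t)\le2\exp(-t^2/(2\|u\|_2^2))$ for $t>0$.
* **Net bound** [3, Lemmas 5.2 and 5.4]. There is a set $\mathcal N$ of at most $9^r$ unit vectors in $\mathbb R^r$ such that $\|W\|_2\le2\max_{u\in\mathcal N}|u^{\mathrm T}Wu|$ for every symmetric $r\times r$ matrix $W$.

### 1.2 Relationship to Previous Work

In [1], the coherence bound rests on a theorem of Haupt et al. [4]. The norm bound rests on a rearrangement of columns from [5] and a norm estimate for matrices with independent entries. The two guarantees are then read off from the work of Tropp [6, 7] and Candès and Plan [8], which relies on decoupling and the noncommutative Khintchine inequality. The simplest replacement we know for that machinery is due to Chrétien and Darses [9], and was extended by Ruetz and Schnass [10]. It uses Poissonization, tail decoupling and three applications of the matrix Chernoff inequality. The proof below uses none of these. In exchange, it does not apply to deterministic matrices, as those theorems do.

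For a single Toeplitz block, Rauhut [11] proved conditioning on a fixed support through a noncommutative Khintchine inequality for chaos. Closest to our Lemma 2 is the concentration inequality of Sanandaji, Vincent and Wakin [12] for one Gaussian block. Its exponent loses a factor of up to $k$, and with a net it leads to a number of measurements quadratic in $k$. Signals spread evenly over groups of coordinates also play a role in the work of Chun and Adcock [13] on parallel acquisition.

The individual tools below are known. Lemma 1 is a consequence of Finner's generalized Hölder inequality [14]; tail bounds of this kind appear in [15, 16]. Lemma 2 follows the standard argument for independent rows [3, 17, 18]. Lemma 3 is a Chernoff bound for sampling without replacement [2], and Step 2 of Lemma 4 has counterparts in [8–10]. The passage from a dual certificate to recovery follows Fuchs [19], Tropp [6] and Candès and Plan [8]. What we add is the observation that counting repetitions of seed signs, together with Finner's inequality, can replace the theory of random subdictionaries for these matrices.

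## 2. GEOMETRY FROM HÖLDER'S INEQUALITY

We first record the concentration inequality behind every estimate in this section.

**Lemma 1 (Repeated Signs).** *Let $Y_1,\dots,Y_d$ be real functions of finitely many independent signs, and suppose that each sign affects at most $L$ of them, where $L\ge1$. If $\theta>0$ and $\mathbb E e^{\pm\theta Y_q}\le e^\beta$ for all $q$, then for every $t>0$,*

$$
\Pr\Big(\Big|\frac1d\sum_{q=1}^dY_q\Big|\ge t\Big)\le2\exp\Big(-\frac dL(\theta t-\beta)\Big).
$$

*Proof.* Put $f_q=e^{\theta Y_q/L}$. Average over one sign $\varepsilon$ with the others held fixed. At most $L$ of the $f_q$ depend on $\varepsilon$, so Hölder's inequality gives

$$
\mathbb E_\varepsilon\prod_qf_q\le\prod_q\big(\mathbb E_\varepsilon f_q^L\big)^{1/L}.
$$

The $q$th factor on the right depends only on signs that affected $f_q$, and it has the same $L$th moment as $f_q$. Repeating the step for each sign yields

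$$
\mathbb E\exp\Big(\frac\theta L\sum_qY_q\Big)\le\prod_q\big(\mathbb Ef_q^L\big)^{1/L}\le e^{\beta d/L}.
$$

Markov's inequality bounds the upper tail, and the same argument applies to the $-Y_q$. $\square$

The coherence bound is the case $L=2$.

**Theorem 2.1 (Worst-Case Coherence).** *If $N\ge2$, then $\mu_A\le\sqrt{12\log(N)/n}$ with probability exceeding $1-N^{-1}$.*

*Proof.* For $i\ne j$, write $\langle a_i,a_j\rangle=\frac1n\sum_qY_q$ with $Y_q=nA_{qi}A_{qj}$. By (S), each $Y_q$ is a product of two different seed signs, and each sign affects at most two of the $Y_q$. In particular, $\mathbb Ee^{\pm tY_q}=\cosh t\le e^{t^2/2}$. Lemma 1 with $\theta=t=\sqrt{12\log(N)/n}$ gives

$$
\Pr(|\langle a_i,a_j\rangle|\ge t)\le2e^{-nt^2/4}=2N^{-3}.
$$

There are fewer than $N^2/2$ pairs. $\square$

The next lemma will be applied twice, to $A^{\mathrm T}$ and to $A_{\mathcal S}$.

**Lemma 2 (Singular Values).** *Let $B$ be a $d\times r$ matrix whose entries are taken from a family of independent uniform signs. Suppose that no sign appears twice in a row and that each sign appears in at most $L$ rows, where $L\ge1$. Then for $\delta>0$ and $0<\theta\le1/4$,*

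$$
\Pr\Big(\Big\|\frac1dB^{\mathrm T}B-I\Big\|_2\ge\delta\Big)\le\exp\Big(3r-\frac dL\Big(\frac{\theta\delta}2-8\theta^2\Big)\Big).
$$

*Proof.* Fix a unit vector $u$ and put $X_q=(Bu)_q^2$. The entries of a row are independent, so $\mathbb EX_q=1$. In the expansion of $\mathbb EX_q^\ell$, only monomials with all exponents even survive, and their coefficients are nonnegative. Replacing the signs by standard Gaussians can therefore only increase this moment, so $\mathbb EX_q^\ell\le(2\ell-1)!!\le2^\ell\ell!$. Hence

$$
\mathbb Ee^{\pm\theta X_q}\le1\pm\theta+\sum_{\ell\ge2}(2\theta)^\ell\le e^{\pm\theta+8\theta^2}.
$$

Apply Lemma 1 to $Y_q=X_q-1$ with $\beta=8\theta^2$ and $t=\delta/2$. The average of the $Y_q$ is $u^{\mathrm T}(\frac1dB^{\mathrm T}B-I)u$. A union bound over $u\in\mathcal N$ finishes the proof, since $2\cdot9^r\le e^{3r}$. $\square$

**Theorem 2.2 (Spectral Norm).** *With probability at least $1-e^{-(m+n)}$,*

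$$
\|A\|_2^2\le36N\Big(\frac1n+\frac1m\Big). \tag{2}
$$

*In particular, if $n\le C_1^2m$, then $\|A\|_2\le6(1+C_1)\sqrt{N/n}$ with this probability.*

*Proof.* By (S), Lemma 2 applies to $B=\sqrt nA^{\mathrm T}$ with $d=N$, $r=n$ and $L=p$, so that $d/L=m$. Take $\theta=1/4$ and $\delta=32(1+n/m)$. The exponent is $3n-4(m+n)+m/2\le-(m+n)$. Outside the exceptional event, $\frac nN\|A\|_2^2\le1+\delta\le36(1+n/m)$. $\square$

These results contain Theorems 2.1 and 2.2 of [1]. There the failure probabilities are $4N^{-1}$ and $p\,e^{-\sqrt{nm}/8}$, and the norm bound has $26$ in place of $6$.

## 3. SPARSE RECOVERY AND MODEL SELECTION

We adopt the signal model of [1]. The signal $x$ is independent of $A$, and its support $\mathcal S$ is a uniformly random $k$-subset of $\{1,\dots,N\}$. Given $\mathcal S$, the vector $z=\operatorname{sgn}(x_{\mathcal S})$ has independent uniform $\pm1$ entries. This is the case when the nonzero entries are independent with zero median. We assume that $N\ge2$, $k\ge1$, and

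$$
k\log N\le c\min\{m,n\},\qquad\log^3N\le cn,\qquad c=10^{-5}. \tag{3}
$$

Since $N\ge m$, these conditions force $\log N>10$. We have not optimized $c$.

**Theorem 3.1 (Recovery of Sparse Signals).** *Assume the signal model above and (3), and let $y=Ax$. With probability exceeding $1-4N^{-1}$, the signal $x$ is the unique minimizer of $\|b\|_1$ subject to $Ab=y$.*

**Theorem 3.2 (Model Selection).** *Assume the signal model above and (3). Let $y=Ax+w$, where $w\sim\mathcal N(0,\sigma^2I)$ is independent of $(A,x)$ and $\sigma>0$. Put $\tau=2\sqrt{2\sigma^2\log N}$ and suppose that $\min_{i\in\mathcal S}|x_i|>4\tau$. With probability exceeding $1-5N^{-1}$, the function*

$$
F(b)=\tfrac12\|y-Ab\|_2^2+\tau\|b\|_1
$$

*has a unique minimizer, whose support is $\mathcal S$ and whose signs agree with those of $x$.*

To obtain the statements of [1], note that when $n\le C_1^2m$, condition (3) follows from

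$$
n\ge10^5\max\big\{\max\{1,C_1^2\}\,k\log N,\ \log^3N\big\}.
$$

This is the hypothesis of [1, Theorem 3.2]. It is weaker than that of [1, Theorem 3.1], which has an additional term $k\log^2N$ (the term can also be removed using [10]). Our failure probabilities are within those stated in [1].

Two points of interpretation should be noted. First, $C_1$ is treated as a fixed constant. It enters the numerical constants here, as it does in [1] through the spectral norm. Second, the residual norm in the lasso is printed without its square in [1]. We use the squared form of [8], from which that result is taken. Without the square, the minimizer would be zero whenever $\tau>1/2$.

The proofs need one estimate for the random support.

**Lemma 3 (Random Subsets).** *Fix $v_1,\dots,v_N\in[0,M]$, where $M>0$. With probability at least $1-N^{-2}$,*

$$
\sum_{i\in\mathcal S}v_i\le\frac{2k}N\sum_{i=1}^Nv_i+3M\log N.
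$$

*Proof.* Rescale so that $M=1$, and put $\eta=\frac kN\sum_iv_i$. We have $2^v\le1+v$ on $[0,1]$, and $\Pr(U\subseteq\mathcal S)\le(k/N)^{|U|}$ for every set $U$. Therefore

$$
\mathbb E\,2^{\sum_{i\in\mathcal S}v_i}\le\mathbb E\prod_{i\in\mathcal S}(1+v_i)=\sum_U\Pr(U\subseteq\mathcal S)\prod_{i\in U}v_i\le\prod_{i=1}^N\Big(1+\frac kNv_i\Big)\le e^\eta.
$$

By Markov's inequality, the failure probability is at most $e^\eta2^{-2\eta-3\log N}\le N^{-2}$. $\square$

Both theorems use the same dual certificate. Write $G=A_{\mathcal S}^{\mathrm T}A_{\mathcal S}$. When $G$ is invertible, put $u=G^{-1}z$ and $g=A_{\mathcal S}u$, so that $A_{\mathcal S}^{\mathrm T}g=z$.

**Lemma 4 (Dual Certificate).** *Under the signal model and (3), with probability exceeding $1-4N^{-1}$,*

$$
\|G-I\|_2\le\tfrac12,\qquad\|u\|_\infty\le\tfrac54,\qquad|\langle a_j,g\rangle|\le\tfrac14\quad\text{for all }j\notin\mathcal S. \tag{4}
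$$

*Proof. Step 1: conditioning.* Apply Lemma 3 to the indicator of each block. Except with probability $mN^{-2}\le N^{-1}$, every block contains at most $2k/m+3\log N\le4\log N$ elements of $\mathcal S$. Fix such an $\mathcal S$. By (S), Lemma 2 applies to $B=\sqrt nA_{\mathcal S}$ with $d=n$, $r=k$ and $L=4\log N$. Taking $\delta=1/2$ and $\theta=1/64$ gives

$$
\Pr\big(\|G-I\|_2\ge\tfrac12\ \big|\ \mathcal S\big)\le\exp\Big(3k-\frac n{2048\log N}\Big)\le N^{-2}.
$$

The last inequality holds because (3) implies $3k+2\log N\le5cn/\log N$.

*Step 2: correlations with the support.* For $1\le j\le N$, let $h_j\in\mathbb R^{\mathcal S}$ have entries $\langle a_i,a_j\rangle$ for $i\neq j$, and entry $0$ at $i=j$ if $j\in\mathcal S$. The bounds of Theorems 2.1 and 2.2 hold except with probability less than $N^{-1}+e^{-n}\le N^{-1}+N^{-2}$. Fix an $A$ satisfying them.

Apply Lemma 3 with $v_i=\langle a_i,a_j\rangle^2$ for $i\ne j$ and $v_j=0$. We may take $M=12\log(N)/n$, and $\sum_iv_i\le\|A^{\mathrm T}a_j\|_2^2\le\|A\|_2^2$. So, except with probability $N^{-1}$, every $j$ satisfies

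$$
\|h_j\|_2^2\le72k\Big(\frac1n+\frac1m\Big)+\frac{36\log^2N}n\le\frac{180c}{\log N}\le\frac1{384\log N}.
$$

*Step 3: the signs of the signal.* Fix $(A,\mathcal S)$ for which the conclusions of Steps 1 and 2 hold. Then $\|G^{-1}\|_2\le2$, so $\|G^{-1}h_j\|_2^2\le1/(96\log N)$. Since $\langle h_j,u\rangle=\langle G^{-1}h_j,z\rangle$, the tail bound gives $\Pr(|\langle h_j,u\rangle|\ge1/4)\le2N^{-3}$. Thus $|\langle h_j,u\rangle|\le1/4$ for all $j$, except with probability $2N^{-2}$.

For $j\notin\mathcal S$, we have $\langle h_j,u\rangle=\langle a_j,g\rangle$. For $j\in\mathcal S$, the vector $h_j$ is the $j$th column of $G-I$, so $\langle h_j,u\rangle=z_j-u_j$. This proves (4). The failure probabilities sum to less than $3N^{-1}+4N^{-2}\le4N^{-1}$. $\square$

*Proof of Theorem 3.1.* Assume (4), and let $e\ne0$ satisfy $Ae=0$. Since $A_{\mathcal S}$ is injective, $e_{\mathcal S^c}\ne0$. From $\langle g,Ae\rangle=0$ we get $\langle z,e_{\mathcal S}\rangle=-\sum_{j\notin\mathcal S}\langle a_j,g\rangle e_j$. Hence

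$$
\|x+e\|_1-\|x\|_1\ge\langle z,e_{\mathcal S}\rangle+\|e_{\mathcal S^c}\|_1\ge\tfrac34\|e_{\mathcal S^c}\|_1>0.\qquad\square
$$

*Proof of Theorem 3.2.* Fix $(A,x)$ satisfying (4). Let $P=A_{\mathcal S}G^{-1}A_{\mathcal S}^{\mathrm T}$ be the orthogonal projection onto the range of $A_{\mathcal S}$, and put $\zeta=G^{-1}A_{\mathcal S}^{\mathrm T}w$. The centered Gaussian variables $\zeta_j$ and $\langle a_j,(I-P)w\rangle$ have variances at most $2\sigma^2$ and $\sigma^2$, respectively. Since $\tau^2=8\sigma^2\log N$, the tail bound shows that each of the $N$ inequalities

$$
|\zeta_j|<2\tau\quad(j\in\mathcal S),\qquad|\langle a_j,(I-P)w\rangle|<\tfrac34\tau\quad(j\notin\mathcal S)
$$

fails with probability at most $2N^{-9/4}$. They all hold except with probability $2N^{-5/4}\le N^{-1}$, and we assume that they do.

Define $\widehat x$ by $\widehat x_{\mathcal S}=x_{\mathcal S}+\zeta-\tau u$ and $\widehat x_{\mathcal S^c}=0$. Then $\|\widehat x-x\|_\infty\le2\tau+\frac54\tau<4\tau$, so $\widehat x$ has support $\mathcal S$ and signs $z$. Its residual is $\rho=y-A\widehat x=(I-P)w+\tau g$. It satisfies $A_{\mathcal S}^{\mathrm T}\rho=\tau z$, and $|\langle a_j,\rho\rangle|<\tau$ for $j\notin\mathcal S$. Consequently, for every $e\in\mathbb R^N$,

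$$
\begin{aligned}
F(\widehat x+e)-F(\widehat x)&\ge\tfrac12\|Ae\|_2^2-\langle\rho,Ae\rangle+\tau\langle z,e_{\mathcal S}\rangle+\tau\|e_{\mathcal S^c}\|_1\\
&\ge\tfrac12\|Ae\|_2^2+\sum_{j\notin\mathcal S}\big(\tau-|\langle a_j,\rho\rangle|\big)|e_j|.
\end{aligned}
$$

The last expression is positive unless $e_{\mathcal S^c}=0$ and $Ae=0$, and these two conditions force $e=0$. Thus $\widehat x$ is the unique minimizer. $\square$

## 4. CONCLUSIONS

The coherence, the spectral norm and the conditioning on a random support all follow from counting how often a seed sign is reused. The three counts are $2$, $p$ and $4\log N$. Since only property (S) was used, the proofs also cover Hankel blocks and blocks formed from any $n$ distinct rows of a Toeplitz or circulant matrix with a random binary seed. As in [1], the recovery guarantees concern random signals and require many blocks. When $m$ is small, a single block can contain a large share of the support, and our argument no longer gives a number of measurements linear in $k$.
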